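# The Load–Displacement Laws of Stationary Inclusions with a Linear Symmetric Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inclusion $-u\in N_K(Au+f)$ when $A$ is linear, symmetric and strongly monotone, $K$ is a closed convex set containing the origin, and $f$ depends linearly on finitely many load parameters. We determine the $C^1$ functions $U$ of these parameters that are limits of stored energies of such inclusions. Their gradients are the possible load–displacement laws. On an open convex range of loads containing zero, the condition is that $U(0)=0$ and $\sqrt U$ is convex. Under the restriction $K=-K$, it is a strictly stronger condition involving positive semidefinite matrices. Every law satisfying the second condition is a limit of laws of static Tresca contact problems on any given body whose contact surface has a flat part, with suitable body forces and isotropic heterogeneous materials. The two conditions also characterize the limits of networks of springs and rigid–elastic elements, with or without the symmetry $K=-K$, even in one dimension and without levers.

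**Keywords:** stationary inclusion; load–displacement law; attainability criterion; Tresca friction; rheological network

**MSC:** 47J22; 49J40; 74M10; 74A20

## 1. Introduction

A mechanical test applies a few loads to a body and records the conjugate displacements. If the material is linear, any nonlinearity in the record comes from the constraints, such as friction or yield conditions. It is then natural to ask how much nonlinearity these constraints can explain.

Sofonea and Tarzia [1] studied the inclusion

$$-u\in N_K(Au+f)\tag{1}$$

in a Hilbert space. They obtained a convergence criterion and deduced the continuous dependence of the solution on the data. Their applications were a contact problem with Tresca friction and rheological models made of a spring and a rigid–elastic element. We ask which forms this dependence can take. For nonlinear $A$ the question has little content, since $K=\{0\}$ already gives $u=A^{-1}(-f)$. This leads to the following formulation.

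**Problem 1.** *Describe the limits of the load–displacement laws of (1), with $A$ linear and symmetric and $0\in K$. Decide which of them can be produced by Tresca friction, and which by rheological models.*

The corresponding linear problem is well understood. Camar-Eddine and Seppecher [2] determined the closure of the set of linear elastic energies, and Guevara Vasquez, Milton and Onofrei [3] characterized the responses of spring networks. With friction, the classical models of Iwan [4] give a force that is a concave function of the elongation. Other series and parallel combinations are treated by convex analysis in [5]. The evolution of general elastoplastic networks is studied in [6,7], and [6] gives conditions under which it reduces to a Prandtl–Ishlinskii model. We know of no description of all the laws that can occur.

We solve Problem 1 for static models. The answer includes laws outside the concave class: a body with Tresca friction can yield at almost constant load and then become stiffer again. It also excludes some smooth laws that are odd, monotone and derived from a potential.

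Section 2 fixes the terminology. Section 3 contains the criterion, Theorem 1, and Section 4 gives explicit consequences. In Section 5 we prove that contact problems exhaust the class with $K=-K$, provided that the contact surface has a flat part and that the material and the body forces may be chosen. Section 6 treats rheological networks, and Section 7 lists some open questions.

## 2. Preliminaries

Let $E$ be a Euclidean space of dimension $n\ge1$, whose elements are called loads. For a closed convex set $K$, we write $N_K$ for its normal cone and $h_K$ for its support function.

A *structure* consists of a real Hilbert space $X$, a linear map $B:E\to X$, and data $A$, $K$ such that

$$A:X\to X\text{ is linear, continuous, symmetric and strongly monotone,}\tag{2}$$

$$K\subset X\text{ is closed and convex, and }0\in K.\tag{3}$$

The condition $0\in K$ means that the structure is undeformed under zero load. We call the structure *even* if $K=-K$.

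For $f=Bt$, inclusion (1) has a unique solution, which is continuous in $t$ [1, Theorem 1 and Proposition 2]. Denote its opposite by $w(t)$, so that

$$w(t)\in N_K\big(Bt-Aw(t)\big).\tag{4}$$

The *energy* and the *law* of the structure are

$$U(t)=\tfrac12(Aw(t),w(t))_X,\qquad x(t)=B^*w(t).$$

Thus $x(t)$ is the displacement conjugate to the load $t$.

**Proposition 1.** *The energy is convex and of class $C^1$, with $\nabla U=x$, and*

$$U(t)=\max_{v\in X}\Big\{(Bt,v)_X-\tfrac12(Av,v)_X-h_K(v)\Big\}.\tag{5}$$

**Proof.** Inclusion (4) is equivalent to $Bt-Aw\in\partial h_K(w)$, which is the optimality condition in (5). It implies $h_K(w)=(Bt-Aw,w)_X$, so the maximum equals $U(t)$. Hence $U$ is convex and $x$ is a continuous selection of $\partial U$, which gives the remaining assertions. □

From now on, $D$ is a nonempty open convex subset of $E$.

**Definition 1.** *A function $U\in C^1(D)$ is attainable by a class of structures if it is the pointwise limit on $D$ of a sequence of energies of structures in this class.*

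Finite convex functions that converge to finite values on a dense subset of $D$ converge locally uniformly on $D$. If they and their limit are differentiable, their gradients also converge locally uniformly [8, Theorems 10.8 and 25.7]. So the laws converge in Definition 1. Using a countable dense subset of $D$, we also obtain the following.

**Proposition 2.** *A function $U\in C^1(D)$ is attainable by a class if and only if, on every finite subset of $D$, it can be approximated arbitrarily well by energies from that class.*

**Example 1.** Take $X=E\times\mathbb R^m$, $Bt=(t,0)$ and $K=\{0\}\times\prod_i[-c_i,b_i]$, with $b_i,c_i>0$. The energy is

$$U_0(t)=\max_{(z,\lambda)\in E\times\mathbb R^m}\Big\{t\cdot z-\tfrac12Q(z,\lambda)-\sum_{i=1}^m(b_i\lambda_i^++c_i\lambda_i^-)\Big\},\tag{6}$$

where $Q$ is a positive definite quadratic form. We call such structures *discrete*. They are even when $b_i=c_i$ for all $i$.

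## 3. An Attainability Criterion

Let $U\in C^1(D)$ and $x=\nabla U$. Given loads $t_i\in D$, we write $x_i=x(t_i)$. Consider the conditions

$$U\ge0,\qquad \sqrt U\text{ is convex},\qquad x(t)\cdot t\ge2U(t)\quad\forall\,t\in D;\tag{7}$$

$$\begin{cases}\text{for all }m\ge 1\text{ and }t_1,\dots,t_m\in D\text{ there is a symmetric}\\ \text{positive semidefinite matrix }G\text{ with }G_{ii}=2U(t_i)\text{ and}\\ |x_i\cdot t_j-G_{ij}|\le x_i\cdot t_i-G_{ii}\quad\forall\,i,j.\end{cases}\tag{8}$$

**Theorem 1.** *A function $U\in C^1(D)$ is attainable by structures if and only if (7) holds. It is attainable by even structures if and only if (8) holds. In both cases discrete structures suffice.*

The necessity of convexity in (7) is elementary, since $\sqrt{2U(t)}$ is the distance from $Bt$ to $K$ in the norm defined by $A^{-1}$. Our use of Gram matrices is in the spirit of the interpolation method of [9].

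**Proof.** Consider a structure and loads $t_1,\dots,t_m$. Put $w_i=w(t_i)$, $G_{ij}=(Aw_i,w_j)_X$ and $k_j=Bt_j-Aw_j\in K$. Then $(w_i,k_j)_X=x_i\cdot t_j-G_{ij}$. Testing $w_i\in N_K(k_i)$ with $k_j$ and with $0$ gives

$$x_i\cdot t_j-G_{ij}\le b_i,\qquad b_i:=x_i\cdot t_i-G_{ii}\ge0.\tag{9}$$

If the structure is even, we may also test with $-k_j$, which gives (8).

A positive semidefinite matrix is bounded in terms of its diagonal. Hence, after extraction of a subsequence, these properties pass to attainable functions. With $\varphi=\sqrt{2U}$, the Cauchy–Schwarz inequality and (9) yield

$$x_i\cdot(t_j-t_i)\le\varphi(t_i)\big(\varphi(t_j)-\varphi(t_i)\big).\tag{10}$$

So $x(t)/\varphi(t)$ is a subgradient of $\varphi$ wherever $\varphi(t)>0$, and $0$ is a subgradient elsewhere. Therefore $\varphi$ is convex. Together with $b_i\ge0$, this proves (7).

For the converse, fix $t_1,\dots,t_m\in D$. Suppose first that (7) holds. Then (10) follows from the convexity of $\varphi$ if $\varphi(t_i)>0$, and from $x_i=0$ otherwise. Thus $G_{ij}=\varphi(t_i)\varphi(t_j)$ satisfies (9), and we can choose $c_i\ge0$ with

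$$-c_i\le x_i\cdot t_j-G_{ij}\le b_i\qquad\forall\,i,j.\tag{11}$$

If (8) holds, we use instead the matrix it provides, and (11) holds with $c_i=b_i$.

For $\mu>0$, let $U_\mu$ be the energy (6) with thresholds $b_i+\mu$, $c_i+\mu$ and

$$Q(z,\lambda)=\frac1\mu\Big|z-\sum_i\lambda_ix_i\Big|^2+G\lambda\cdot\lambda+\mu|\lambda|^2 .$$

By (11) and the positivity of $G$, every $\lambda$ satisfies

$$\sum_i\big(\lambda_i\,x_i\cdot t_j-b_i\lambda_i^+-c_i\lambda_i^-\big)\le\sum_i\lambda_iG_{ij}\le\tfrac12G\lambda\cdot\lambda+\tfrac12G_{jj}.$$

Maximizing first in $z$, we obtain $U_\mu(t_j)\le U(t_j)+\frac\mu2|t_j|^2$. Taking $z=x_j$ and $\lambda$ equal to the $j$-th unit vector gives $U_\mu(t_j)\ge U(t_j)-\frac{3\mu}2$. We let $\mu\to0$ and apply Proposition 2. □

If $0\in D$, the last inequality in (7) can be replaced by $U(0)=0$, as one sees by taking $t_j=0$ in (10).

## 4. Some Consequences

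**(a)** *An even structure can recover stiffness after yielding.* For $n=1$ and $U\in C^2$, the convexity in (7) gives $2Ux'\ge x^2$. Thus the tangent stiffness $dt/dx$ cannot exceed $2U/x^2$. The next result shows that it need not decrease.

**Proposition 3.** *Let $0<t_*<T$. Let $\varphi$ be even and convex on $[-T,T]$, zero on $[-t_*,t_*]$ and of class $C^1$ on $[t_*,T]$, with right derivative $a>0$ at $t_*$. If $\varphi(T)\le a(T+t_*)$, then $U=\frac12\varphi^2$ satisfies (8) on $(-T,T)$.*

**Proof.** Take $G_{ij}=\operatorname{sign}(t_it_j)\varphi(t_i)\varphi(t_j)$. The inequality in (8) is trivial if $|t_i|\le t_*$, and it does not depend on the signs of $t_i$ and $t_j$. It remains to show that

$$|\varphi'(s)t-\varphi(t)|\le s\varphi'(s)-\varphi(s)\qquad\text{for }t_*<s<T,\quad 0\le t<T.$$

The upper bound for $\varphi'(s)t-\varphi(t)$ is the tangent inequality at $s$. For the lower bound, convexity gives

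$$\varphi(t)\le a(t+t_*)\le\varphi'(s)(t+t_*)\le\varphi'(s)t+s\varphi'(s)-\varphi(s).\qquad\square$$

**Example 2.** Take $t_*=1$ and $T=2$. Let $\varphi'$ increase from $1$ to $3$ in a very short interval around $3/2$ and be constant on either side. Across this interval the displacement $x=\varphi\varphi'$ grows by about $1$. The tangent stiffness is first $1$, then almost $0$, and then $1/9$. On the first and last parts it equals the bound $2U/x^2$.

**(b)** *Condition (8) is strictly stronger than (7), even for an odd law and a single load.*

**Proposition 4.** *Let $U\in C^1(\mathbb R)$ satisfy (8), with $U(t)=\frac12t^2$ near $0$. Then $U(t)-\frac12t^2$ satisfies (8), and hence has a convex square root.*

**Proof.** Add a small load $t_0\ne0$ to $t_1,\dots,t_m$. Since $x_0t_0=G_{00}=t_0^2$, condition (8) forces $G_{0j}=t_0t_j$. The Schur complement $G_{ij}-t_it_j$ is positive semidefinite and satisfies (8) for the law $x(t)-t$. By Theorem 1, (8) implies (7). □

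**Example 3.** Let $\varphi$ be even, convex and smooth away from $0$, equal to $|t|$ for $|t|\le\frac12$ and to $2|t|-1$ for $|t|\ge\frac32$. Then $U=\frac12\varphi^2$ satisfies (7), and its law is smooth, odd, strongly monotone and Lipschitz continuous. However, $\sqrt{2U-t^2}=\sqrt{(3t-1)(t-1)}$ is strictly concave for $t>\frac32$, so (8) fails.

**(c)** *With several loads, the level sets of the energy of an even structure must be sufficiently curved.*

**Proposition 5.** *Assume (8) and let $c>0$. Let $\gamma$ be a path in $\{U=c\}$ joining two opposite loads, with $\gamma$ and $x\circ\gamma$ absolutely continuous. Then*

$$\int\sqrt{(x\circ\gamma)'\cdot\gamma'}\ \ge\ \pi\sqrt{2c}.\tag{12}$$

**Proof.** Let $t_0,\dots,t_m=-t_0$ be the images of a uniform partition. Write $G$ as the Gram matrix of vectors $w_i$, which have length $\sqrt{2c}$. Condition (8) gives $G_{0m}\le-G_{00}$, so $w_m=-w_0$. Adding (9) for $(i,j)$ and $(j,i)$ gives

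$$|w_i-w_j|^2\le(x_i-x_j)\cdot(t_i-t_j).$$

The polygon $w_0,\dots,w_m$ therefore joins antipodal points of a sphere, and its longest side tends to zero as $m\to\infty$. It follows that

$$\liminf_{m\to\infty}\sum_{i=1}^m\sqrt{(x_i-x_{i-1})\cdot(t_i-t_{i-1})}\ge\pi\sqrt{2c}.$$

The piecewise constant difference quotients of $\gamma$ and $x\circ\gamma$ converge in $L^1$ to their derivatives. By the Cauchy–Schwarz inequality, the sums converge to the integral in (12). □

**Example 4.** For $p\ge2$ and $1<q<\infty$, the power law $U=\frac1p\|t\|_q^p$ on $\mathbb R^2$ satisfies (7). Using signed powers, take $\gamma(\theta)=((\cos\theta)^{2/q},(\sin\theta)^{2/q})$ for $0\le\theta\le\pi$. The integrand in (12) equals $2\sqrt{q-1}/q$, and $c=1/p$. Hence (8) requires

$$p\ge\frac{q^2}{2(q-1)}.$$

The case $p=q=2$ shows that the constant in (12) is optimal.

## 5. A Realization in Contact Mechanics

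We turn to the contact problem of [1, Section 5]. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, whose points are denoted by $\xi$. Its boundary $\Gamma$ consists of a clamped part $\Gamma_1$ of positive measure, a loaded part $\Gamma_2$ and a contact part $\Gamma_3$. We fix a friction bound $g>0$ and put

$$V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_1,\ v_\nu=0\text{ on }\Gamma_3\},\qquad j(v)=\int_{\Gamma_3}|v_\tau|,$$

where $v_\nu$ and $v_\tau$ are the normal and tangential components of $v$.

The elasticity tensor $\mathcal A(\xi)$ is linear, symmetric, measurable, bounded and uniformly positive definite. The body force $f_0\in L^2(\Omega)^d$ and the traction $f_2\in L^2(\Gamma_2)^d$ depend linearly on $t=(t^1,\dots,t^n)\in E=\mathbb R^n$. We denote their work by $F_t(v)$, and the linearized strain by $\varepsilon(v)$.

**Problem 2.** *Find the displacement field that realizes*

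$$\max_{v\in V}\Big\{F_t(v)-\frac12\int_\Omega\mathcal A\varepsilon(v)\cdot\varepsilon(v)-gj(v)\Big\}.\tag{13}$$

This is the weak form of bilateral contact with static Tresca friction. The functional $gj$ is a continuous seminorm. By Korn's inequality [10], (13) is therefore the energy of an even structure on $V$.

Let $\mathcal B_R$ denote the open ball of radius $R$ centered at the origin. We assume that $\Gamma_3$ has a flat part, that is, in suitable coordinates and for some $R>0$,

$$\Omega\cap\mathcal B_{3R}=\{\xi\in\mathcal B_{3R}:\xi_d>0\},\qquad\Gamma\cap\mathcal B_{3R}\subset\Gamma_3.\tag{14}$$

**Theorem 2.** *Fix $\Omega$, its boundary parts and $g$, and assume (14). A function $U\in C^1(D)$ is attainable by the problems (13), as the elasticity tensor and the forces vary, if and only if (8) holds.*

*Moreover, given any constant symmetric positive definite tensor $\mathcal A_0$, it suffices to use $f_2=0$, smooth body forces, and tensors $\mathcal A=a(\xi)\mathcal A_0$ with $a$ scalar.*

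We first build a truss resting on friction pads and then embed it in the body. The synthesis of quadratic forms by trusses goes back to [2,3]. We prove the version needed here.

**Proof.** Necessity follows from Theorem 1. For sufficiency, Theorem 1 and Proposition 2 reduce the task to approximating an energy $U_0$ of the form (6), with $b_i=c_i$, on a finite set of loads $\mathcal T$.

*(Step i) We describe the trusses.* The set $\Omega'=\Omega\setminus\overline{\mathcal B_R}$ is a connected Lipschitz domain whose boundary contains $\Gamma_1$. A truss has free joints in $\Omega\cap\mathcal B_R$ and fixed joints in $\Omega'\cap\mathcal B_{3R}$. A bar is a segment $I=[p,p']$ between two joints, at least one of them free. It has a unit direction $e_I$ and a stiffness $k_I>0$.

Choose $m$ distinct points in $\Gamma\cap\mathcal B_R$ and an open ball $O$ with closure in $\Omega\cap\mathcal B_R$. For small $r>0$, place free joints $p_1,\dots,p_m$, called *pads*, at height $r/2$ above these points. For a pad $p$, let $H_p\subset\Omega$ be the half-ball of radius $r$ centered at the projection of $p$ on $\{\xi_d=0\}$. Let $\Sigma_p$ be its base, and put $c_0=g|\Sigma_p|$.

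All other free joints will lie in $O$. Among them are $n$ loaded joints $q_1,\dots,q_n$. We use three kinds of bars:

- bars from a joint in $O$ to another free joint;
- bars from a joint in $O$ to a new fixed joint, along which the height does not decrease (up to sign, any direction is available);
- if $d=3$, one bar in the direction $e_2+e_3$ from each pad to a new fixed joint.

Bars leaving a pad have slopes bounded below independently of $r$. We can therefore fix $r$, before choosing the bars, so that

$$\text{the sets }\overline{H_p}\text{ are disjoint, lie in }\mathcal B_R,\text{ and }\overline{H_p}\text{ meets only bars ending at }p.\tag{15}$$

A family of joint displacements $y=(y_p)$ is admissible if $y_p=0$ at fixed joints and $y_p\cdot e_d=0$ at pads. With the elongations $\delta_I(y)=e_I\cdot(y_{p'}-y_p)$, the energy of the truss is

$$U_1(t)=\max_{y\text{ admissible}}\Big\{\sum_kt^k\,e_1\cdot y_{q_k}-\frac12\sum_Ik_I\delta_I(y)^2-c_0\sum_{i}|y_{p_i}|\Big\}.\tag{16}$$

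*(Step ii) We approximate $U_0$ by a truss in general position.* For the moment we allow rigid bars, which impose $\delta_I=0$. To *guide* a joint of $O$ along a vector $e$ means to connect it to fixed joints by $d-1$ rigid bars whose directions span $e^\perp$.

Guide each $q_k$ along $e_1$, and make the bars of the third kind rigid. We can then write

$$y_{q_k}=z^ke_1,\qquad y_{p_i}=\frac{b_i}{c_0}\lambda_ie_1.$$

The first and last terms of (16) now agree with those of (6).

Say that a joint $p$ *carries* a linear form $L$ if $y_p=L(z,\lambda)\,\omega$ for a fixed vector $\omega\ne0$. Suppose that distinct joints $p,p'$ carry $L,L'$, with vectors $\omega,\omega'$. Choose a new joint $q\in O$, off the line $pp'$, with $(q-p)\cdot\omega\ne0$ and $(q-p')\cdot\omega'\ne0$. Connect it rigidly to $p$ and $p'$. If $d=3$, add a rigid bar normal to the plane $pp'q$ and ending at a fixed joint. Then

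$$y_q=L\chi+L'\chi'$$

for two linearly independent vectors $\chi,\chi'$.

Given $(\alpha,\alpha')\ne(0,0)$, choose $e$ with $e\cdot\chi=\alpha$ and $e\cdot\chi'=\alpha'$. Place a new joint $q'\in O$ on the line $q+\mathbb Re$, guide it along $e$ and connect it rigidly to $q$. Then $y_{q'}=(\alpha L+\alpha'L')\,e/|e|^2$, so $q'$ carries $\alpha L+\alpha'L'$.

Each new joint is attached by $d$ bars with independent directions, so no constraint on $(z,\lambda)$ is created. By iteration, any nonzero linear form can be carried. Write $Q$ as a sum of squares $L^2$. To a joint carrying $L$ with vector $\omega$, attach a bar parallel to $\omega$, of stiffness $|\omega|^{-2}$, ending at a fixed joint. The resulting energy is exactly $U_0$.

Since $Q$ is positive definite, so is $\sum_I\delta_I^2$ on admissible displacements. Replacing the rigid bars by bars of large finite stiffness therefore changes the energy on $\mathcal T$ as little as we wish. The energy then depends continuously on the positions of the joints, and (15) is stable under small changes of these positions.

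We may thus assume that the joints are in general position. Two bars then meet only at a common end, except that for $d=2$ there may be transversal crossings of exactly two bars. It remains to approximate the energy $U_1$ of this truss.

For $t\in\mathcal T$, let $y^*$ be the maximizer in (16) and put $s_I=k_I\delta_I(y^*)$. By Proposition 1, $U_1(t)=\frac12\sum_Is_I^2/k_I$. The optimality condition provides reactions $\phi_p$ at the pads and fixed joints such that

$$\sum_kt^k\,e_1\cdot y_{q_k}=\sum_Is_I\delta_I(y)+\sum_p\phi_p\cdot y_p\tag{17}$$

for every $y$, admissible or not. At each pad, the tangential part of $\phi_p$ has norm at most $c_0$.

*(Step iii) We construct a test displacement.* Put

$$Z=\Omega'\cup\bigcup_pH_p,\qquad S_I=\mathcal A_0^{-1}(e_I\otimes e_I),\qquad\gamma_I=S_Ie_I\cdot e_I>0.$$

On each bar choose a smooth function $\psi\ge0$ with $\int_I\psi=1/(k_I\gamma_I)$, supported in a short segment away from $\overline Z$, the joints and the other bars. Extend $\psi$ to a nonnegative continuous function on $\overline\Omega$.

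We claim that, for $t\in\mathcal T$ and $\eta>0$, there is a smooth field $v^*\in V$, equal to $y_p^*$ near each joint $p$, such that

$$\varepsilon(v^*)=0\text{ in }Z,\qquad\varepsilon(v^*)=s_I\psi S_I\text{ on }I,\qquad gj(v^*)\le c_0\sum_i|y^*_{p_i}|+\eta.\tag{18}$$

On $I=[p,p']$, parametrized by arclength $l$, we first define a smooth function $Y(l)\in\mathbb R^d$. Its axial component starts at $y_p^*\cdot e_I$ and has derivative $s_I\gamma_I\psi$. By the normalization of $\psi$, it ends at $y^*_{p'}\cdot e_I$. The transverse components are free, and we choose them so that:

- near each end, $Y$ equals the displacement of that joint;
- $Y=y_p^*$ near $I\cap\overline{H_p}$ if $p$ is a pad, and $Y=0$ near $I\cap\overline{\Omega'}$;
- near a crossing, $Y$ is the unique vector with the prescribed axial components on both bars.

These requirements are compatible. Indeed, the intersections in the second item are end segments of $I$, near which $\psi=0$. No crossing lies in $\overline{H_p}$, and at a crossing in $\overline{\Omega'}$ both axial components vanish.

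Let $S=s_I\psi S_I$ and $\beta=Y'-Se_I$, so that $\beta\cdot e_I=0$. The matrix $M=S+\beta\otimes e_I-e_I\otimes\beta$ has symmetric part $S$ and satisfies $Me_I=Y'$. Near $I$, consider the field

$$p+le_I+\xi'\longmapsto Y(l)+M(l)\xi',\qquad\xi'\perp e_I.$$

Its gradient on $I$ is $M$, so its strain on $I$ is $S$. It is constant near the joints, the crossings and $I\cap\overline Z$.

These fields therefore fit together with the constants $y_p^*$ near the joints and near $\overline{H_p}$, and with $0$ near $\overline{\Omega'}$. We obtain a smooth field in a neighborhood of $\overline Z\cup\bigcup_II$. Multiply it by a cutoff function with values in $[0,1]$, equal to $1$ near this compact set. The trace of the product is tangential and is supported as close to the bases $\Sigma_p$ as we wish. This proves the claim.

*(Step iv) We estimate the work of the forces.* Let $\rho_h$ be a radial mollifier of small radius $h$. Take

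$$f_0=\sum_kt^k\rho_h(\cdot-q_k)\,e_1,\qquad f_2=0.$$

Let $\mu_I$ be the convolution of $\rho_h$ with the length measure on $I$. For $v\in V$, put $y_p=(\rho_h*v)(p)$. Integration along $I$ gives

$$\delta_I(y)=\int_\Omega\mu_I\,(e_I\otimes e_I)\cdot\varepsilon(v).$$

Below, $C_h$ denotes constants independent of $v$. At a fixed joint, Korn's inequality in $\Omega'$ gives $|y_p|\le C_h\|\varepsilon(v)\|_{L^2(\Omega')}$. At a pad we have

$$\Big|y_p-\frac1{|\Sigma_p|}\int_{\Sigma_p}v\Big|\le C_h\|\varepsilon(v)\|_{L^2(H_p)}.$$

To see this, apply Korn's inequality in the space of $H^1$ fields on $H_p$ with $v_\nu=0$ on $\Sigma_p$, modulo the rigid motions in this space. These are spanned by the tangential translations and, if $d=3$, the rotations about the axis of $H_p$. Since $p$ lies on this axis, the left-hand side vanishes on all of them.

The mean of $v$ over $\Sigma_p$ is tangential, and $c_0=g|\Sigma_p|$. Hence (17) yields

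$$F_t(v)\le\sum_Is_I\int_\Omega\mu_I\,(e_I\otimes e_I)\cdot\varepsilon(v)+gj(v)+C_h\|\varepsilon(v)\|_{L^2(Z)}\tag{19}$$

for all $v\in V$ and $t\in\mathcal T$.

*(Step v) We choose the material.* Let $m_0$ be the least eigenvalue of $\mathcal A_0$, and let $C_h$ be the constant in (19). For $\theta>0$, set

$$a=\frac{\sum_I\mu_I}{\psi+\theta}+\theta+\frac{C_h^2}{2m_0h}\,\mathbf 1_Z.$$

Let $U_{\theta,h}$ be the energy (13) with $\mathcal A=a\mathcal A_0$. We insert (19) in (13) and apply Young's inequality to the term of each bar and to the last term. This gives

$$U_{\theta,h}(t)\le\frac12\sum_Is_I^2\gamma_I\int_\Omega\mu_I(\psi+\theta)+h.$$

Consequently $\limsup_{h\to0}U_{\theta,h}(t)\le U_1(t)+C\theta$, where $C$ depends only on the truss, $\mathcal A_0$ and $\mathcal T$.

In the other direction, (18) implies

$$\lim_{h\to0}\int_\Omega a\,\mathcal A_0\varepsilon(v^*)\cdot\varepsilon(v^*)=\sum_Is_I^2\gamma_I\int_I\frac{\psi^2}{\psi+\theta}+C_\eta\theta\le\sum_I\frac{s_I^2}{k_I}+C_\eta\theta,$$

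where $C_\eta=\int_\Omega\mathcal A_0\varepsilon(v^*)\cdot\varepsilon(v^*)$. Also $F_t(v^*)=\sum_kt^ke_1\cdot y^*_{q_k}$ for small $h$. Testing (13) with $v^*$ gives

$$\liminf_{h\to0}U_{\theta,h}(t)\ge U_1(t)-\eta-\tfrac12C_\eta\theta.$$

We conclude by choosing $\eta$, then $\theta$, then $h$ sufficiently small. □

Theorem 2 shows that anisotropy adds nothing to the set of limit laws. An isotropic material with a fixed Poisson ratio and a variable Young modulus is enough. Such bodies approach the law of Example 2, whereas no sequence of problems (13) approaches that of Example 3.

The results also describe the dependence on the friction bound. If $\varphi(t)$ is the energy norm of the solution for $g=1$, then by homogeneity it is $g\varphi(t/g)$ for general $g$. By (7), this norm is jointly convex in the load and the friction bound, and nonincreasing in the latter.

## 6. A Realization in Solid Mechanics

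Let $E=\mathbb S^d$, $d\ge1$, be the space of symmetric second order tensors. We use the two elements of [1, Section 6]. A *spring* has a positive definite quadratic strain energy. A *rigid–elastic element* obeys $\varepsilon\in N_K(\sigma)$ and has strain energy $h_K$, where $K\subset E$ is closed and convex. We assume $0\in K$. Neither kind of element is required to be isotropic.

A *network* is a finite oriented graph with two distinct terminals $o,o'$ and an element on each edge. We assume that the springs alone connect the graph. Each node $p$ has a value $v_p\in E$, with $v_o=0$, and the strain of an edge is the difference of its end values. Under the stress $t$, the network maximizes $t\cdot v_{o'}$ minus the sum of the strain energies.

This problem has the form (5), and its law gives the total strain $v_{o'}$ as a function of $t$. The parallel connection of the two elements in [1] is a network with two nodes. For $d=1$, networks are the usual arrangements of springs and sliders along a line.

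**Theorem 3.** *A function $U\in C^1(D)$ is attainable by networks if and only if (7) holds. It is attainable by networks whose rigid–elastic elements all satisfy $K=-K$ if and only if (8) holds.*

The difficulty is that the form $Q$ in (6) involves arbitrary linear combinations of the variables, that is, levers, while a network only forms differences. For linear electrical circuits, the analogous removal of transformers is the theorem of Bott and Duffin [11]. We use a different method, a long thin lattice of high dimension, with an argument of the kind used in dimension reduction [12,13].

**Proof.** Necessity follows from Theorem 1. For sufficiency, we approximate (6) on a finite set of loads. The construction uses only symmetric sets when $b_i=c_i$.

*(Step i) We express (6) in terms of elements and integer levers.* Let $\tau_1,\dots,\tau_n$ be an orthonormal basis of $E$, and put $r=n+m$. Introduce variables $y_1=z,\ y_2,\dots,y_r\in E$, subject to

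$$y_k\cdot\tau_k=0,\qquad(y_k-y_1)\cdot(\tau_1+\tau_k)=0\qquad(2\le k\le n).\tag{20}$$

Then $z\cdot\tau_k=(y_k-y_1)\cdot\tau_1$ for $2\le k\le n$. Put $\lambda_i=y_{n+i}\cdot\tau_1$. Every pair $(z,\lambda)$ arises in this way, and every linear form in $(z,\lambda)$ can be written as $\tau_1\cdot\langle\pi,y\rangle$, where $\pi\in\mathbb R^r$ and $\langle\pi,y\rangle=\sum_\alpha\pi^\alpha y_\alpha$.

Write $Q$ as a sum of squares. The quantity subtracted in (6) becomes a sum of terms $W(\langle\pi,y\rangle)$. Here $W(\varepsilon)$ is either $\frac12(\tau_1\cdot\varepsilon)^2$ or the support function of a segment $[-c_i\tau_1,b_i\tau_1]$.

Replace (20) by the penalty $\kappa P(y)$, where $P$ is the sum of the squares of the left-hand sides, and add $\kappa^{-1}\sum_\alpha|y_\alpha|^2$. The quadratic terms coming from $Q$, together with $P$, control $z$ and all the components that occur in them. Hence the penalized maximum tends to $U_0(t)$ as $\kappa\to\infty$.

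For fixed $\kappa$ the total quadratic form is positive definite, so the maximum depends continuously on the coefficients. We may therefore make every quadratic $W$ positive definite and every $\pi$ rational. Denominators are cleared by the homogeneity of $W$. It remains to approximate

$$U_1(t)=\max_{y\in E^r}\Big\{t\cdot y_1-\sum_lW_l(\langle\pi_l,y\rangle)\Big\},\tag{21}$$

where $\pi_l\in\mathbb Z^r\setminus\{0\}$ and the $W_l$ are finite strain energies of elements. We number the terms so that, for $l\le r$, $\pi_l$ is the $l$-th unit vector and $W_l$ is the energy of a spring.

*(Step ii) We construct the network.* For large $N$, let

$$\Lambda=\{0,\dots,N^2\}\times\{0,\dots,N\}^{r-1},\qquad\Lambda_l=\{\zeta\in\Lambda:\zeta+\pi_l\in\Lambda\}.$$

For $\zeta\in\Lambda_l$, join $\zeta$ to $\zeta+\pi_l$ by the element with strain energy $W_l(N^2\,\cdot)/|\Lambda_l|$. Merge the nodes with $\zeta_1=0$ into $o$ and those with $\zeta_1=N^2$ into $o'$. Loops have zero strain and play no role.

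Let $v(\zeta)$ be $N^2$ times the value at the node $\zeta$, and let $z$ be the total strain. Then $v=0$ on the first face and $v=N^2z$ on the second. The sum of the strain energies is

$$\mathcal E(v)=\sum_l\frac1{|\Lambda_l|}\sum_{\zeta\in\Lambda_l}W_l\big(v(\zeta+\pi_l)-v(\zeta)\big),$$

and the energy of the network is $U^N(t)=\max\{t\cdot z-\mathcal E(v)\}$.

*(Step iii) We prove that $\liminf U^N(t)\ge U_1(t)$.* Let $y$ be the maximizer in (21). Put $\theta(s)=\min\{1,s/N,(N^2-s)/N\}$ and

$$v(\zeta)=\zeta_1y_1+\theta(\zeta_1)\sum_{\alpha\ge2}\zeta_\alpha y_\alpha .$$

This field is admissible, with $z=y_1$. Its differences along the edges are bounded uniformly in $N$. They equal $\langle\pi_l,y\rangle$ except on a fraction $O(1/N)$ of $\Lambda_l$. The inequality follows.

*(Step iv) We prove that $\limsup U^N(t)\le U_1(t)$.* Let $v$ be the maximizer for the network, and let $\bar v_l$ be the mean of $v(\zeta+\pi_l)-v(\zeta)$ over $\Lambda_l$. Put $y=(\bar v_1,\dots,\bar v_r)$. A telescoping sum gives $y_1=z$, and Jensen's inequality gives

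$$\mathcal E(v)\ge\sum_lW_l(\bar v_l).\tag{22}$$

Comparison with the zero field shows that $W_1(z)\le\mathcal E(v)\le t\cdot z$. Thus $z$ and $\mathcal E(v)$ are bounded uniformly in $N$. So are the mean squares of the differences of $v$ in the $r$ coordinate directions, and so is $y$.

Split $v(\zeta+\pi_l)-v(\zeta)$ into unit steps along a fixed lattice path that is monotone in each coordinate. This path stays in $\Lambda$. As $\zeta$ runs through $\Lambda_l$, a given step in direction $\alpha$ runs through a subset of $\Lambda_\alpha$ of relative size $1-O(1/N)$. By the Cauchy–Schwarz inequality, its mean is $\pm y_\alpha+O(N^{-1/2})$, with the sign of $\pi_l^\alpha$. Hence

$$\bar v_l=\langle\pi_l,y\rangle+O(N^{-1/2}).$$

The functions $W_l$ are locally Lipschitz, so (22) yields $U^N(t)\le U_1(t)+O(N^{-1/2})$. □

In mechanical terms, a hyperelastic law whose complementary energy $U\in C^1(\mathbb S^d)$ satisfies $U\ge U(0)=0$ can be approximated by these networks exactly when $\sqrt U$ is convex. For a single load, Theorems 2 and 3 also show that elastic bodies with Tresca friction and one-dimensional networks of springs and symmetric sliders have the same limit laws. By Example 2, models with a concave force–elongation curve cover only part of this class.

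## 7. Conclusions

We have described the $C^1$ limits of the energies of inclusion (1) for linear symmetric operators. Condition (7) applies when $0\in K$, and condition (8) when $K=-K$. Rheological networks exhaust both classes. Static Tresca problems on a body with a partly flat contact surface exhaust the second.

Our constructions use unbounded contrasts of stiffness, and Theorem 2 allows the body forces to be chosen. The attainable laws for prescribed forces, for a bounded contrast, or for a contact surface with no flat part remain to be determined. We also do not know whether, for a single load, (8) can be replaced by an explicit condition without auxiliary matrices. Finally, the same question can be asked for quasistatic friction, where the response depends on the history of the load.

## References

1. Sofonea, M.; Tarzia, D.A. A convergence criterion for a class of stationary inclusions in Hilbert spaces. *Axioms* **2024**, *13*, 52.
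2. Camar-Eddine, M.; Seppecher, P. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.* **2003**, *170*, 211–245.
3. Guevara Vasquez, F.; Milton, G.W.; Onofrei, D. Complete characterization and synthesis of the response function of elastodynamic networks. *J. Elast.* **2011**, *102*, 31–54.
4. Iwan, W.D. On a class of models for the yielding behavior of continuous and composite systems. *J. Appl. Mech.* **1967**, *34*, 612–617.
5. Roubíček, T. A few notes about viscoplastic rheologies. *arXiv* **2025**, arXiv:2506.16785.
6. Rachinskii, D. On geometric conditions for reduction of the Moreau sweeping process to the Prandtl–Ishlinskii operator. *arXiv* **2016**, arXiv:1611.07099.
7. Gudoshnikov, I.; Jiao, Y.; Makarenkov, O.; Chen, D. Sweeping process approach to stress analysis in elastoplastic lattice springs models with applications to hyperuniform network materials. *arXiv* **2022**, arXiv:2204.03015.
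8. Rockafellar, R.T. *Convex Analysis*; Princeton University Press: Princeton, NJ, USA, 1970.
9. Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **2017**, *161*, 307–345.
10. Duvaut, G.; Lions, J.-L. *Inequalities in Mechanics and Physics*; Springer: Berlin, Germany, 1976.
11. Bott, R.; Duffin, R.J. Impedance synthesis without use of transformers. *J. Appl. Phys.* **1949**, *20*, 816.
12. Acerbi, E.; Buttazzo, G.; Percivale, D. A variational definition of the strain energy for an elastic string. *J. Elast.* **1991**, *25*, 137–148.
13. Alicandro, R.; Braides, A.; Cicalese, M. Continuum limits of discrete thin films with superlinear growth densities. *Calc. Var. Partial Differ. Equ.* **2008**, *33*, 267–297.
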